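# The overlap entropy and the heterogeneity transition of random K-SAT for large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavity calculations predict that the entropy $s(q)$ of pairs of solutions of a random $K$-SAT formula stops being concave in the overlap $q$ at a density $\alpha_{cm}$ below the clustering transition. We prove this for all sufficiently large $K$. For fixed small $\epsilon$, large $K$ and every density below $(1-\epsilon)2^K\ln2$, we show that the replica-symmetric two-copy formula gives $s(q)$ exactly wherever the first-moment entropy exceeds $\epsilon/2$. In this range concavity is lost at a single density,
$$\alpha_{cm}=\frac{2^K}{K}\Bigl(1-\frac1K\Bigr)^{-K}\bigl(1+O(e^{-cK})\bigr).$$
Above it, the overlap of two coupled solutions jumps at exactly one positive binding field. This first-order line ends in a critical point with mean-field exponents. We also treat temperatures $0<T\le1/\epsilon$.

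## I. Introduction

The solutions of a random $K$-SAT formula reorganize several times as the clause density $\alpha$ grows [1]. For large $K$, much of this picture is now rigorous. The satisfiability threshold [2] and the condensation threshold [3] both lie at $2^K\ln2-O(1)$. Clustering occurs at $\alpha_d\sim2^K\ln K/K$. Shattering above this density was proved in [4], and non-reconstruction and connectivity of typical solutions below it were proved by Wang, Yin, Yu and Zhang (see the accounts in [3,5]).

Zhou [6] predicted an earlier transition, studied further in [7]. He coupled two solutions by a binding field, as is done for glasses [8], and solved the replica-symmetric cavity equations numerically. He found a critical point at a density $\alpha_{cm}<\alpha_d$, beyond which the entropy $s(q)$ of solution pairs is non-concave. He interpreted this as the formation of solution communities, and suspected that replica symmetry would not suffice beyond $\alpha_{cm}$.

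Rigorous work on pairs at a prescribed distance has used moment bounds [9]. These leave an error in $s(q)$ that does not vanish with the system size, so they cannot establish concavity, a sharp threshold or a critical point. Exact results are available for one copy. He, Li and Yang [3] proved the Bethe formula for the number of solutions up to condensation, for large $K$. Panchenko [10] proved the Mézard–Parisi formula at positive temperature. Neither determines the number of pairs at an atypical overlap, and the transition takes place at such an overlap, $q\approx1-2/K$.

Here we compute $s(q)$ exactly for large $K$, with hard constraints, and prove the predicted transition and its critical exponents. The formula is replica symmetric on both sides of $\alpha_{cm}$, and remains so far into the clustered phase.

Our proof uses a cavity contraction, following Talagrand [11], formulated for limiting spin distributions as in Panchenko [12]. He, Li and Yang [3] likewise combine an overlap bound with cancellation over literal signs and a first-crossing argument. Three further steps are needed here:

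- We work at fixed overlap. This removes the one unstable mode of the two-copy recursion.
- We condition on the empirical law of the marginals of a state. This rules out nearly frozen states, uniformly in the temperature.
- We bound a moment of the entropy cost of a hard clause. The idea of deleting a variable and comparing with shortened clauses comes from work on the satisfiability threshold [13].

## II. Theory

### A. Solution pairs

A formula has $N$ vertices and $\lfloor\alpha N\rfloor$ independent clauses, each on $K$ distinct uniform vertices with uniform signs. Let $E(\vec\sigma)$ count the clauses violated by $\vec\sigma\in\{\pm1\}^N$. At inverse temperature $0<\beta\le\infty$, a pair of configurations has weight and overlap
$$\psi=e^{-\beta E(\vec\sigma^1)-\beta E(\vec\sigma^2)},\qquad R=\frac1N\sum_i\sigma_i^1\sigma_i^2 .$$
At $\beta=\infty$, $\psi$ is the indicator that both are solutions. For an interval $I$ and a binding field $x$, put
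$$\mathcal N(I)=\sum_{\text{pairs}:\,R\in I}\psi,\qquad Z(x)=\sum_{\text{pairs}}\psi\,e^{NxR}.$$
We write
$$\theta=1-e^{-\beta},\qquad\delta=\frac{1-q}2,\qquad\lambda=K\alpha,\qquad d=\frac{K\alpha}{2^K}.$$
With $H$ the binary entropy in nats, the first moment satisfies $\mathbb E\mathcal N(I)\le\exp(N\sup_Is_0+o(N))$, where
$$s_0(q)=\ln2+H(\delta)-\alpha2^{-K}\bigl[2\theta-\theta^2(1-\delta)^K\bigr].\tag{1}$$

Fix $\epsilon\in(0,1/10)$. Put $\eta=\epsilon/20$, define $\xi\in(0,\frac12)$ by $H(\xi)=\eta$, and let $\rho=(1-\xi)/2$. Fix also $\rho_1\in(\rho,\frac12)$. Throughout, $K\ge K_0(\epsilon)$ is large. Unless stated otherwise, constants $C,c>0$ and those in $O(\cdot)$ depend only on $\epsilon$. The norm $|\cdot|$ is the maximum norm.

### B. The cavity equations

The state of a vertex is $\sigma=(\sigma^1,\sigma^2)\in\Omega=\{\pm1\}^2$, and $\tau=\sigma^1\sigma^2$. A *message* is a probability vector $m$ on $\Omega$. Put
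$$p_l(m)=m(\sigma^l=-1),\quad p_{12}(m)=m(-1,-1),\quad\omega(m)=\max_{l=1,2}\max\Bigl\{\frac1{p_l},\frac1{1-p_l}\Bigr\}.$$
A law $\pi$ on messages is *symmetric* if it is invariant under $m(\sigma)\mapsto m(-\sigma)$. Its *overlap* is $\mathbb E\sum_\sigma\tau\,m(\sigma)$. Let $\mathcal A_q$ be the weakly closed set of symmetric laws with overlap $q$ such that
$$\mathbb Ep_1^2\le\rho,\qquad\mathbb Ep_2^2\le\rho,\qquad\mathbb E\omega\le K.$$

Take independent inputs $m_1,\dots,m_{K-1}\sim\pi$ and a uniform sign $J$. With $P_\bullet=\prod_jp_\bullet(m_j)$, set
$$w(\sigma)=\theta P_1\mathbf 1_{\sigma^1=-J}+\theta P_2\mathbf 1_{\sigma^2=-J}-\theta^2P_{12}\mathbf 1_{\sigma^1=\sigma^2=-J}.$$
Thus $1-w(\sigma)$ is the mean weight of a clause, given the state $\sigma$ of one of its vertices. Let $(w_a)$ be a Poisson$(\lambda)$ number of independent copies of $w$. The cavity map of [6] sends $\pi$ to the law $\mathcal T_x\pi$ of the message
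$$m(\sigma)\propto e^{x\tau}\prod_a(1-w_a(\sigma)).\tag{2}$$
Finally, define
$$\mathcal E(\pi)=\mathbb E\ln(1-\theta P_1-\theta P_2+\theta^2P_{12}),\qquad\gamma(q)=\tfrac12\theta^2d(1-\delta)^{K-1},$$
where the products in $\mathcal E$ run over $K$ inputs.

**Proposition 1.** *Let $0\le\alpha\le2^K$. For each $q\in(-1,1)$ exactly one pair $(\pi_q,x(q))\in\mathcal A_q\times\mathbb R$ satisfies $\mathcal T_{x(q)}\pi_q=\pi_q$. With inputs drawn from $\pi_q$, define*
$$s(q)=\mathbb E\ln\sum_\sigma e^{x(q)\tau}\prod_a(1-w_a(\sigma))-\alpha(K-1)\mathcal E(\pi_q)-q\,x(q).\tag{3}$$
*Then $s$ extends to a continuous function of $(q,\alpha)$ for $q\in[-1,1]$, it satisfies $s=s_0+O(e^{-cK})$, and*
$$-s'(q)=x(q)=\operatorname{artanh}q-\gamma(q)+r(q,d),\qquad\|r\|_{C^4([-1,1]\times[0,K])}=O(e^{-cK}).\tag{4}$$
*For $\theta<1$ we have $\partial_\alpha s=\mathcal E(\pi_q)$. As $\theta\to1$, $s$ converges uniformly in $q$ to its value at $\theta=1$.*

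### C. Results

**Theorem 1 (overlap entropy).** *Let $K\ge K_0(\epsilon)$, $0<\alpha<(1-\epsilon)2^K\ln2$ and $0<\beta\le\infty$. The following hold in probability as $N\to\infty$.*

*(a) If $I\subset[-1,1]$ is a closed interval of positive length on which $s_0>\epsilon/2$, then $N^{-1}\ln\mathcal N(I)\to\max_Is$.*

*(b) For every $x\ge0$, $N^{-1}\ln Z(x)\to\max_q[s(q)+xq]$. The overlap of a pair drawn with weight $\psi e^{NxR}$ concentrates on the set of maximizers.*

For $\alpha\le(1-\epsilon)2^{K-1}\ln2$, part (a) covers all overlaps. At higher densities some restriction is necessary: at $\beta=\infty$, a closed interval on which $s_0<0$ contains no solution pairs with high probability.

Write $\bar q(x)$ for the maximizer in (b) when it is unique, and $\chi=d\bar q/dx$ for the susceptibility.

**Theorem 2 (heterogeneity transition).** *In the setting of Theorem 1, let $\epsilon\le\beta\le\infty$. There is a density*
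$$\alpha_{cm}=\frac{2^K}{\theta^2K}\Bigl(1-\frac1K\Bigr)^{-K}\bigl(1+O(e^{-cK})\bigr)$$
*with the following properties.*

*(a) If $\alpha<\alpha_{cm}$, then $s''<0$ on $(-1,1)$ and $\bar q$ is continuously differentiable.*

*(b) If $\alpha=\alpha_{cm}$, then $s''<0$ except for one zero $q_{cm}$. This zero and its field are*
$$q_{cm}=1-\frac2K+O(e^{-cK}),\qquad x_{cm}=\frac{\ln(K-1)}2-\frac K{2(K-1)}+O(e^{-cK}).$$

*(c) If $\alpha>\alpha_{cm}$, then $\{s''>0\}$ is a nonempty interval, and $\bar q$ has exactly one jump, at a field $x^*>0$.*

*(d) There are positive constants $A_1,A_2,A_3$, depending on $K$ and $\beta$, such that*
$$\max_x\chi\sim A_1(\alpha_{cm}-\alpha)^{-1}\qquad(\alpha\uparrow\alpha_{cm}),$$
$$\bar q(x^*+)-\bar q(x^*-)\sim A_2(\alpha-\alpha_{cm})^{1/2}\qquad(\alpha\downarrow\alpha_{cm}),$$
$$\bar q(x)-q_{cm}\sim A_3(x-x_{cm})^{1/3}\qquad(\alpha=\alpha_{cm},\ x\to x_{cm}).$$

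The rest of this section proves Proposition 1 and Theorem 2. Sections III and IV prove Theorem 1.

### D. Solution of the cavity equations

Put $X=-\ln(1-w)\in\mathbb R^\Omega$ and $\bar w=P_1+P_2$, so that $0\le w\le\bar w$. A clause has weight one if input $i$ satisfies it in the first copy and input $j$ satisfies it in the second. Hence, for $i\ne j$,
$$1-w(\sigma)\ge(1-p_1(m_i))(1-p_2(m_j)),\qquad e^{|X|}\le\omega(m_i)\omega(m_j).\tag{5}$$
A symmetric law with overlap $q$ has $\mathbb Ep_l=\frac12$ and $\mathbb Ep_{12}=(1+q)/4$. Therefore
$$\lambda\,\mathbb Ew(\sigma)=2\theta d-\gamma(q)(1+\tau).\tag{6}$$
This mean depends on the law only through $q$, which is why the recursion contracts at fixed overlap. Put
$$U=\sum_aX_a-\lambda\,\mathbb Ew.$$
The message (2) is then proportional to $e^{(x+\gamma)\tau-U}$.

**Lemma 1.** *Fix an integer $n\ge1$, on which the constants may depend. For laws in $\mathcal A_q$, $q\in[-1,1]$:*

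*(i) $\lambda\,\mathbb E[\bar w^2e^{n|X|}]=O(e^{-cK})$.*

*(ii) $\mathbb Ee^{n|U|}=O(1)$ and $\mathbb E|U|^2=O(e^{-cK})$.*

*(iii) Let $(m,m',m'')$ couple three laws in $\mathcal A_q$. Build $U,U',U''$ from independent copies of this triple, with the same Poisson number and signs. Then*
$$\mathbb E\bigl[e^{n(|U|+|U'|+|U''|)}|U-U'|^2\bigr]\le O(e^{-cK})\,\mathbb E|m-m'|^2.$$

*Proof.* (i) Use (5) on $n$ disjoint pairs of inputs, and omit these inputs from $\bar w$. By independence the quantity is at most $4\lambda K^{2n}\rho^{K-1-2n}$. Now use $\lambda\le K2^K$ and $\rho<\frac12$.

(ii) For fixed real $t$, Taylor's formula and (i) give
$$\mathbb Ee^{tU(\sigma)}=\exp\bigl(\lambda\,\mathbb E[(1-w(\sigma))^{-t}-1-tw(\sigma)]\bigr)=1+O(e^{-cK}).$$
Both claims follow, the second from $u^2\le e^u+e^{-u}-2$.

(iii) Bound the exponential by a sum of $8^3$ terms $\exp(\sum_a\Gamma_a-\lambda\mathbb E\Gamma^0)$. Here $\Gamma=\pm nX(\sigma_1)\pm nX'(\sigma_2)\pm nX''(\sigma_3)$, and $\Gamma^0$ is the same expression with $w$ in place of $X$.

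Fix $\sigma$, and put $\Delta=X(\sigma)-X'(\sigma)$ and $\Delta^0=w(\sigma)-w'(\sigma)$. By (6), $\mathbb E\Delta^0=0$ and $U(\sigma)-U'(\sigma)=\sum_a\Delta_a$. Exponential tilting of the Poisson process shows that each term contributes
$$e^{\lambda\mathbb E(e^\Gamma-1-\Gamma^0)}\Bigl\{\lambda\,\mathbb E[e^\Gamma\Delta^2]+\bigl(\lambda\,\mathbb E[e^\Gamma\Delta-\Delta^0]\bigr)^2\Bigr\}.$$
Let $W=\bar w+\bar w'+\bar w''$ and $\Theta=\exp[(3n+2)\max(|X|,|X'|,|X''|)]$. Taylor's formula gives
$$|e^\Gamma-1-\Gamma^0|\le CW^2\Theta,\qquad e^\Gamma\Delta^2\le\Theta(\Delta^0)^2,\qquad|e^\Gamma\Delta-\Delta^0|\le CW\Theta|\Delta^0|.$$
As in (i), $\lambda\mathbb E[W^2\Theta^2]=O(e^{-cK})$. Moreover,
$$|P_\bullet-P'_\bullet|\le2\sum_j|m_j-m'_j|\prod_{i<j}p_\bullet(m_i)\prod_{i>j}p_\bullet(m'_i).$$
In the $j$-th term, bound $\Theta$ by (5) using inputs other than $j$. Since $p_{12}\le p_1$, this gives
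$$\lambda\,\mathbb E[\Theta(\Delta^0)^2]\le O(e^{-cK})\,\mathbb E|m-m'|^2 .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Proposition 1.*

**Step 1: a contraction.** For $|q|\le1$, $r\in\mathbb R$ and $V\in\mathbb R^\Omega$, let $\mu(q,r,V)$ be the message proportional to $(1+q\tau)e^{r\tau-V}$. The mean of $\tau$ under it is $q+(1-q^2)\Xi$, where
$$\Xi(q,r,V)=\frac{\sum_\sigma\tau e^{r\tau-V}}{\sum_\sigma(1+q\tau)e^{r\tau-V}}.$$
We can write $\Xi=t/(1+qt)$ with $t=\tanh(r+\zeta)$ and $|\zeta|\le|V|$. Hence $\partial_r\Xi\ge e^{-2|r|-2|V|}$. For $|r|\le1$, derivatives of $\mu$ and $\Xi$ of any fixed order $i$ are $O(e^{2(i+1)|V|})$, uniformly in $q$.

Let $\pi\in\mathcal A_q$. Since $\Xi(q,0,0)=0$, Lemma 1(ii) shows that $\mathbb E\,\Xi(q,r,U)=0$ has a unique root $r$, and that $r=O(e^{-cK})$. Let $\mathcal R\pi$ be the law of $\mu(q,r,U)$. It is symmetric and has overlap $q$. It also satisfies $\mathbb Ep_l^2=\frac14+O(e^{-cK})$ and $\mathbb E\omega\le2\,\mathbb Ee^{2|r|+2|U|}=O(1)$. Thus $\mathcal R$ maps $\mathcal A_q$ to itself.

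For two coupled laws,
$$|r-r'|\le C\,\mathbb E[e^{4|U|+4|U'|}|U-U'|],\qquad|\mu-\mu'|\le C(|r-r'|+|U-U'|).$$
By Lemma 1(iii), $\mathcal R$ contracts the quadratic Wasserstein distance by a factor $O(e^{-cK})$. So it has a unique fixed point $\pi_q$. For $|q|<1$, fixed points of $\mathcal R$ are exactly the solutions in $\mathcal A_q$ of $\mathcal T_x\pi=\pi$, with $x=\operatorname{artanh}q-\gamma+r$.

**Step 2: smoothness.** Suppose $\theta<1$, so that $X$ is a bounded smooth function of the inputs. Iterate $\mathcal R$ from the point mass at $(1+q\tau)/4$. Let $\partial^j$ denote any derivative of order $j$ in $(q,d)$. We show by induction that for each iterate $\pi$ and each smooth function $h$ of a message, $\pi(h)$ is $C^5$ in $(q,d)$, with
$$|\partial^j\pi(h)|\le K\|h\|_{C^{2j}},\qquad1\le j\le5.\tag{7}$$
This holds initially. Assume it for $\pi$.

For functions on $\mathbb R^\Omega$ put $\|\varphi\|_k=\max_{i\le k}\sup_Ve^{-40|V|}|\nabla^i\varphi(V)|$. The centred compound Poisson vector $U$ has generator
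$$\mathcal L\varphi(V)=\lambda\,\mathbb E\Psi(w),\qquad\Psi(w)=\varphi(V-\ln(1-w))-\varphi(V)-w\cdot\nabla\varphi(V).$$
In $\partial^j\mathcal L$, Leibniz's rule puts derivatives on $\lambda=2^Kd$ and on the laws of a set $S$ of at most $j$ inputs. Let $\bar w_S$ be $\bar w$ with these inputs omitted. Both $w$ and its derivatives in these inputs are $O(\bar w_S)$. Also $\Psi$ and $\nabla\Psi$ vanish at $w=0$. So every derivative of $\Psi(w)$ of order at most $2j$ in these inputs is bounded by
$$C\|\varphi\|_{2j}\,e^{40|V|}\,\bar w_S^2\,e^{50|X|}.$$
Integrate first over the inputs outside $S$, as in Lemma 1(i). Then apply (7) to each input in $S$. Since $\mathcal L$ commutes with translations, we obtain
$$\|(\partial^j\mathcal L)\varphi\|_k\le CK^C(2\rho)^K\|\varphi\|_{k+2j}.$$
Duhamel's formula for these commuting generators gives $\partial\,\mathbb E\varphi(U)=\mathbb E[(\partial\mathcal L)\varphi(U)]$. Iterating it and using Lemma 1(ii),
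$$|\partial^j\mathbb E\varphi(U)|\le O(e^{-cK})\|\varphi\|_{2j},\qquad|\mathbb E\varphi(U)-\varphi(0)|\le O(e^{-cK})\|\varphi\|_1.\tag{8}$$

Apply (8) to $\Xi$ and its derivatives. It shows that $\mathbb E\,\Xi(q,r,U)$ is within $O(e^{-cK})$ of $\tanh r/(1+q\tanh r)$ in $C^5$, as a function of $(q,d,r)$ with $|r|\le1$. Implicit differentiation gives $\|r\|_{C^5}=O(e^{-cK})$. Applying (8) to $h\circ\mu$ and its derivatives now gives (7) for $\mathcal R\pi$, with a constant $C\le K$ in place of $K$. This closes the induction. By the Arzelà–Ascoli theorem, the bounds up to order four pass to the fixed point.

**Step 3: derivatives of (3).** Adding one clause to the first term of (3) changes it by $\ln\sum_\sigma m(\sigma)(1-w(\sigma))$, where $m\sim\mathcal T_x\pi_q=\pi_q$. By symmetry this is distributed as the integrand of $\mathcal E$, with $m$ as the last input. So the derivative of the first term in $q$ or $\alpha$ is
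$$q\,\partial x+K(\partial\alpha)\,\mathcal E+\alpha(K-1)\,\partial\mathcal E.$$
Hence $s'=-x$ and $\partial_\alpha s=\mathcal E$. The estimate of Lemma 1(i) gives $2^K|\mathcal E-\partial_\alpha s_0|=O(e^{-cK})$. Since $s=s_0$ at $\alpha=0$, it follows that $s=s_0+O(e^{-cK})$. As $x(q)$ is integrable, $s$ extends continuously to $q=\pm1$.

Finally let $\theta\to1$. The contraction is uniform in $\theta$, and $\mathcal R\pi$ is continuous in $\theta$ by dominated convergence. So $\pi_q$ and $r$ converge. By Lemma 1 and (5), the integrands in (3) are uniformly integrable, so $s$ converges too. The uniform derivative bounds of Step 2 give (4) at $\theta=1$, and make the convergence of $s$ uniform. ∎

### E. The critical point

*Proof of Theorem 2.* Put $B=1+(1-q^2)s''$, so that $s''$ has the sign of $B-1$. By (4),
$$B=\theta^2d\,b(\delta)+O(e^{-cK})\ \text{ in }C^3,\qquad b(\delta)=(K-1)\delta(1-\delta)^{K-1}.$$
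We have $(\ln b)''\le-K$, and $b$ attains its maximum $(1-1/K)^K$ at $\delta=1/K$. On the interval where $\theta^2db\ge\frac12$, it follows that $\partial_\delta^2\ln B\le-1$ and $\partial_dB>0$. Outside this interval $B<\frac34$.

So $\max_qB$ crosses $1$ at a unique value $d_{cm}$. The maximum there is unique and nondegenerate, and lies at $\delta=1/K+O(e^{-cK})$. For $d>d_{cm}$, the set $\{B>1\}$ is a nonempty interval, and $B<1$ off its closure. With (4), this gives the formula for $\alpha_{cm}$, parts (a) and (b), and the first claim of (c).

For $d>d_{cm}$, the function $x(q)$ increases from $-\infty$, then decreases, then increases to $+\infty$. Thus $s+xq$ has at most one local maximum on each increasing branch. Where both exist, the difference of their heights is strictly monotone in $x$ and changes sign. This gives a unique jump $x^*$. The right branch lies in $\delta\le K^{-1/2}$, and there (1) gives
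$$s(0)-s(q)\ge\epsilon\ln2-H(K^{-1/2})-O(e^{-cK})>0 .$$
Hence $x^*>0$.

At the critical point, $x_q=x_{qq}=0$, $x_{qd}=-b_1<0$ and $x_{qqq}=6b_3>0$. Put $t=d-d_{cm}$, and let $\hat q(d)$ be the nearby zero of $x_{qq}$. Then
$$x(\hat q+u)=x(\hat q)-b_1tu+b_3u^3+O(t^2|u|+|t||u|^3+u^4).$$
Setting $t=0$ gives the cube-root law. As $t\uparrow0$, we have $\max\chi=1/x_q(\hat q)\sim1/(b_1|t|)$.

For $t\downarrow0$, put $u=t^{1/2}v$ and $x=x(\hat q)+t^{3/2}\zeta$. Up to a term independent of $v$, the function $t^{-2}(s+xq)$ converges locally uniformly to $\zeta v+b_1v^2/2-b_3v^4/4$. The two maxima of this polynomial exchange order at $\zeta=0$, and $s+xq$ has no other local maxima. So the jump is asymptotic to $2\sqrt{b_1t/b_3}$. ∎

## III. Application to the random K-SAT problem at positive temperature

Until the last step of Section IV, formulas have a Poisson$(\alpha N)$ number of clauses, each made of $K$ independent uniform literals.

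A binding field cannot select overlaps at which $s$ is convex, so we use a quadratic penalty. For $\Lambda\ge K^2$ and $y\in\mathbb R$, put
$$f(R)=-\Lambda(R-y)^2,\qquad\mathcal Z=\sum_{\text{pairs}}\psi\,e^{Nf(R)},$$
$$g_0=\max_q(s_0+f),\qquad g_*=\max_q(s+f).$$
Let $\langle\cdot\rangle$ be the corresponding Gibbs average over pairs. Call $(\alpha,y)$ *admissible* if $\alpha<(1-\epsilon)2^K\ln2$ and $g_0>\epsilon/2$. Decreasing $\alpha$ or $\beta$ preserves admissibility.

**Proposition 2.** *If $(\alpha,y)$ is admissible and $0<\beta\le\infty$, then $N^{-1}\ln\mathcal Z\to g_*$ in probability.*

This section treats $\beta<\infty$. The bound $K_0$ will not depend on $\beta$, $\Lambda$ or $y$.

### A. Independent pairs are far apart

Call two configurations *close* if they differ on at most $\xi N$ vertices. Expand $\mathcal Z^2$ as a sum over two pairs $(\vec\sigma^1,\vec\sigma^2)$ and $(\vec\sigma^3,\vec\sigma^4)$. Let $Y$ be the part in which $\vec\sigma^3$ is close to $\vec\sigma^1$, or $\vec\sigma^4$ is close to $\vec\sigma^2$.

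**Lemma 2.** *If $(\alpha,y)$ is admissible, then $\mathbb EY\le e^{N(2g_0-5\eta)}$ for large $N$.*

*Proof.* We have $\mathbb E\mathcal Z\le(N+1)e^{Ng_0}$. By symmetry, suppose $\vec\sigma^3$ is close to $\vec\sigma^1$. There are at most $e^{N\eta}$ choices for it, and we drop its clause weights.

If $\vec\sigma^4$ is close to $\vec\sigma^1$ or $\vec\sigma^2$, drop its clause weights and the second penalty as well. The resulting exponent is at most $g_0+2\eta<2g_0-8\eta$.

Otherwise, a random clause is violated by $\vec\sigma^4$ and satisfied by both $\vec\sigma^1$ and $\vec\sigma^2$ with probability at least $2^{-K}(1-2(1-\xi)^K)$. So the weights of $\vec\sigma^4$ lower the exponent by at least $\theta\alpha2^{-K}-2(1-\xi)^K$. By (1), summing the second penalty over $\vec\sigma^4$ contributes an exponent of at most
$$\max_q\bigl(H(\delta)+f\bigr)\le g_0-\ln2+2\theta\alpha2^{-K}.$$
The total is at most $2g_0+\eta-\epsilon\ln2+2(1-\xi)^K<2g_0-8\eta$. ∎

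By Markov's inequality, outside an event of probability $e^{-\eta N}$,
$$\mathcal Z\ge e^{N(g_0-\eta)}\quad\Longrightarrow\quad Y/\mathcal Z^2\le e^{-\eta N}.\tag{9}$$

### B. Replica symmetry

For $\beta<\infty$, one clause changes $\ln\mathcal Z$ by at most $2\beta$. Hence $\operatorname{Var}\ln\mathcal Z\le4\beta^2\alpha N$.

**Lemma 3.** *Let $\beta<\infty$ and let $(\alpha,y)$ be admissible. Suppose that along a subsequence $N^{-1}\mathbb E\ln\mathcal Z$ has a limit greater than $g_0-\eta$, and $\mathbb E\langle|R-q|\rangle\to0$ for some constant $q$. Then $|q|<1$ and $x(q)=f'(q)$. Moreover, along this subsequence the weight $\psi_a$ of an independent random clause satisfies $\mathbb E\ln\langle\psi_a\rangle\to\mathcal E(\pi_q)$.*

*Proof.* It suffices to prove this along a further subsequence of any given one. Put $x=f'(q)$.

**Step 1: the cavity limit.** Remove one vertex, called $0$, together with its clauses and its contribution to $R$. Draw independent pairs from the resulting Gibbs measure. They form an $\Omega$-valued array, with one row per sample and one column per vertex. Pass to a subsequence along which the array converges in law.

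The limit is separately exchangeable. The Aldous–Hoover theorem [14] represents it as follows. There is a random probability measure $G$ on the space of message-valued functions $u$ on $[0,1]$, with the $L^2$ topology. We call such functions *states*. Each row $n$ draws a state $u_n\sim G$, each column $i\ge1$ draws a uniform $v_i\in[0,1]$, and the entries are conditionally independent with laws $u_n(v_i)$.

Let $\pi_u$ be the symmetrized law of $u(v)$. The Gibbs measures before and after the removal differ by a density whose logarithm is bounded in terms of the degree of vertex $0$. So (9) and the concentration of $R$ pass to the limit. In particular, for $G^{\otimes2}$-almost all $(u,u')$,
$$\int(1-2p_l(u(v)))(1-2p_l(u'(v)))\,dv\le1-2\xi.$$
By continuity this holds on the support of $G$, including at $u=u'$. Thus, almost surely, for every $u$ in the support,
$$\pi_u\text{ has overlap }q,\qquad\pi_u(p_l^2)\le\rho\quad(l=1,2).\tag{10}$$

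Now restore vertex $0$. In the limit its clauses are described by data $\mathcal D$ independent of $G$: a Poisson$(\lambda)$ number of clauses, with uniform signs and uniform points of $[0,1]$ for their other vertices. In state $u$ these supply inputs of law $\pi_u$, and hence a vector $U=U(u)$. The penalty contributes the factor $e^{x\tau}$. By (6) and (10), the centring of $U$ is the same in all states. Let $\nu$ be the message proportional to $e^{(x+\gamma)\tau}$, and put
$$z(u)=\sum_\sigma\nu(\sigma)e^{-U(\sigma)},\qquad m^0(u)=\frac{\nu e^{-U}}{z(u)}.$$
The limiting array of the full system is obtained by drawing the states from $z(u)G(du)/G(z)$ and giving column $0$ the laws $m^0(u_n)$. This is the standard cavity computation [12]. Given the degree, the normalizing factor is bounded above and below. Its reciprocal is therefore a uniform limit of polynomials, each of which involves only finitely many rows.

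**Step 2: exchangeability of the marginals.** The full spin array is invariant in law under finite permutations of the columns $0,1,2,\dots$. We claim that the same holds for the array
$$\bigl(m^0(u_n),u_n(v_1),u_n(v_2),\dots\bigr)_{n\ge1}.\tag{11}$$
Index the rows by all integers. The $L^2$ inner product of the states of two distinct rows is the limiting frequency of columns in which those rows agree. Let $\zeta_n$ list the inner products of $u_n$ with $u_{-1},u_{-2},\dots$. The latter states are dense in the support of $G$, so $\zeta_n$ identifies $u_n$ within that support.

For a fixed column, take the limiting empirical law over $n\ge1$ of $\zeta_n$ together with the spin in row $n$. The conditional law of the spin given $\zeta$, evaluated at $\zeta_n$, is the corresponding entry of (11). This recovers (11) from the spins by a rule that commutes with column permutations, and proves the claim.

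**Step 3: no nearly frozen states.** Let $\mathcal S$ be the support of the measure $\mathbb E\,G(\pi_u\in\cdot)$. We show that $\mathcal S\subset\mathcal A_q$. By (10), only the bound on $\omega$ is missing.

Fix $\pi\in\mathcal S$, a neighbourhood $\mathcal O$ of $\pi$ in $\mathcal S$, and $t>0$. The event $G(\pi_u\in\mathcal O)>0$ has positive probability and is independent of $\mathcal D$. Condition on it, and let $G_{\mathcal O}$ be $G$ conditioned on $\pi_u\in\mathcal O$. Select the first row of (11) whose symmetrized empirical law lies in $\mathcal O$. This selection is invariant under column permutations. Since $\omega(m^0)\le2e^{2|U|}$, exchanging columns $0$ and $1$ gives
$$\inf_{\pi'\in\mathcal O}\pi'(\omega>2e^{2t})\le\mathbb E\,\frac{G_{\mathcal O}(z\mathbf 1_{|U|\ge t})}{G_{\mathcal O}(z)}.$$
Let $b=\sup_{\pi'\in\mathcal O}\mathbb P_{\pi'}(|U|\ge t)$. The denominator is at least $e^{-t}/2$, except with probability $2b$. For each state, (10) gives $\mathbb E_{\mathcal D}z^2\le\exp(\lambda\mathbb E\bar w^2)\le2$. By Cauchy–Schwarz, the right side is at most $2b+2e^t\sqrt{2b}$.

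Now shrink $\mathcal O$ to $\pi$. Since $\theta<1$, the law of $U$ is weakly continuous in the input law. Semicontinuity gives
$$\pi(\omega>2e^{2t})\le5e^t\,\mathbb P_\pi(|U|\ge t)^{1/2}.\tag{12}$$

To close this inequality, define for $T\ge1$
$$\mathcal I(T)=\lambda\,\mathbb E_\pi\bigl[\bar w^2e^{10\min(|X|,T)}\bigr].$$
This is continuous in $T$, and $\mathcal I(1)=O(e^{-cK})$ by (10). Suppose $\mathcal I(T)\le1$. Coordinatewise,
$$\bigl|e^{\pm10\min(X,T)}-1\mp10w\bigr|\le Cw^2e^{10\min(X,T)}.$$
So if every $X_a$ in $U$ is truncated at $T$, the resulting vector $U_T$ satisfies $\mathbb Ee^{10|U_T|}\le C$. Also $\mathbb P(U\ne U_T)\le\lambda\mathbb P(|X|>T)\le4e^{-10T}$. Hence $\mathbb P(|U|\ge t)\le Ce^{-10t}$ for $t\le T$, and (12) gives
$$\pi(\omega>h)\le Ch^{-2}\qquad(0<h\le2e^{2T}).\tag{13}$$

If $|X|>t$, then by (5) there is an $l$ such that all but at most one input have $1-p_l<e^{-t/2}$. By (10) and (13), there is a $t_0=t_0(\epsilon)$ such that one input has this property with probability at most $\min(\rho_1,Ce^{-t})$, for $t_0\le t\le T$. In this range,
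$$\mathbb P(|X|>t)\le2K\rho_1^{K-13}(Ce^{-t})^{11}.$$
Therefore
$$\mathcal I(T)\le e^{10t_0}\lambda\,\mathbb E\bar w^2+40\lambda\int_{t_0}^{\max(T,t_0)}e^{10t}\,\mathbb P(|X|>t)\,dt=O(e^{-cK}).$$
So $\mathcal I$ never reaches $1$. Thus (13) holds for all $h$, and $\pi(\omega)\le C\le K$.

**Step 4: there is only one state.** Put $D(u,u')=\int|u(v)-u'(v)|^2dv$. Exchanging columns $0$ and $1$ in the first two rows of (11) gives
$$\mathbb E\,\frac{G^{\otimes2}\bigl(z(u)z(u')D(u,u')\bigr)}{G(z)^2}=\mathbb E\,\frac{G^{\otimes2}\bigl(z(u)z(u')|m^0(u)-m^0(u')|^2\bigr)}{G(z)^2}.\tag{14}$$
On the right, use $G(z)^{-2}\le G(z^{-2})$, which introduces a third state. We have $|\ln z|\le|U|$ and $|m^0(u)-m^0(u')|\le C|U(u)-U(u')|$. By Step 3 and Lemma 1(iii), the right side of (14) is at most $O(e^{-cK})\,\mathbb E\,G^{\otimes2}(D)$.

On the left, fix $G,u,u'$. Jensen's inequality and Lemma 1(ii) give
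$$\mathbb E_{\mathcal D}\frac{z(u)z(u')}{G(z)^2}\ge\exp\bigl(-\mathbb E_{\mathcal D}|U(u)|-\mathbb E_{\mathcal D}|U(u')|-2\ln\mathbb E_{\mathcal D}G(z)\bigr)\ge c.$$
Hence $\mathbb E\,G^{\otimes2}(D)=0$, and $G$ is almost surely concentrated on one state $u$.

The sequence $m^0(u),u(v_1),u(v_2),\dots$ is exchangeable. So, conditionally on its empirical law, $m^0(u)$ has that law. By construction, $m^0(u)$ has the symmetric conditional law $\mathcal T_x\pi_u$. Thus $u(v)$ has law $\pi_u=\mathcal T_x\pi_u$. Messages of the form (2) are strictly positive here, so $|q|<1$. Proposition 1 now gives $x=x(q)$ and $\pi_u=\pi_q$.

Finally, $\ln\langle\psi_a\rangle$ is a uniform limit of polynomials in $\langle\psi_a\rangle\in[e^{-2\beta},1]$. So convergence of the array gives $\mathbb E\ln\langle\psi_a\rangle\to\mathcal E(\pi_q)$. ∎

### C. The free entropy

*Proof of Proposition 2 for $\beta<\infty$.* By (4), $s''\le K^2/4+1<2\Lambda$. So $s+f$ has a unique stationary point $q(\alpha,y)$. This point is its maximizer and is continuous in $(\alpha,y)$. By Proposition 1,
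$$\partial_\alpha g_*=\mathcal E(\pi_{q(\alpha,y)}),\qquad g_*=g_0+O(e^{-cK})>g_0-\eta/2.\tag{15}$$

The functions $N^{-1}\mathbb E\ln\mathcal Z$ are locally Lipschitz in $(\alpha,y)$, uniformly in $N$. Let $g$ be any locally uniform subsequential limit. Let $\mathcal U$ be the relatively open set of admissible points at which $g>g_0-\eta$.

The function $g+\Lambda y^2$ is convex in $y$. At a point of differentiability, Chernoff's bound and the concentration of $\ln\mathcal Z$ show that $R$ concentrates at $y+\partial_yg/(2\Lambda)$. In $\mathcal U$, Lemma 3 identifies this value as $q(\alpha,y)$. A convex function whose derivative agrees almost everywhere with a continuous function is differentiable. So Lemma 3 applies throughout $\mathcal U$.

For a Poisson formula, $\partial_\alpha N^{-1}\mathbb E\ln\mathcal Z=\mathbb E\ln\langle\psi_a\rangle$. By Lemma 3, (15) and bounded convergence, $g-g_*$ is constant on every $\alpha$-interval in $\mathcal U$.

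Fix an admissible $(\alpha,y)$ and increase the density from $0$ to $\alpha$. Initially $g=g_*$. At a first exit from $\mathcal U$ we would still have $g=g_*>g_0-\eta/2$, which is impossible. Hence $g(\alpha,y)=g_*(\alpha,y)$ for every subsequential limit. The variance bound gives convergence in probability. ∎

## IV. Application to the random K-SAT problem at zero temperature

We must exchange the limits $N\to\infty$ and $\beta\to\infty$. The danger is that a few hard clauses remove almost all of the weight.

Let $(\alpha,y)$ be admissible at $\beta=\infty$. Take a finite $\beta$, and let $g_0$ refer to this $\beta$. A clause is *soft* if it is weighted with this $\beta$, and *hard* if both copies must satisfy it. Let $F_t$ be the Poisson formula in which each clause is independently hard with probability $t$, and soft otherwise. For any formula $F$ and any hard clause $a$, of any length, put
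$$\Phi(F)=\max\{\ln\mathcal Z(F),\,N(g_0-\eta)\},\qquad\operatorname{cost}(F,a)=\Phi(F)-\Phi(F+a)\in[0,2N].$$

**Lemma 4.** *There are $\kappa\in(1,2]$ and $C_1=C_1(\epsilon,K,\Lambda,y)$, independent of $\beta$ and $t$, such that for large $N$ an independent random $K$-clause $a$ satisfies $\mathbb E\operatorname{cost}(F_t,a)^\kappa\le C_1$.*

*Proof.* Choose $\kappa$ with $2^\kappa\rho_1<1$, and an integer $L$ with $40\rho^L\le\rho_1^L$. Both depend only on $\epsilon$. Put $n=\lfloor(K-5)/L\rfloor$ and $k_0=\lceil3\ln N\rceil$.

For $k\le k_0$, a *stage-$k$ formula* is obtained from $F_t$ in two steps. First delete all clauses meeting a fixed set $W$ of at most $k$ vertices. Then add a fixed collection $A$ of at most $k\ln^2N$ hard clauses of length at most $K$. A *test* is a hard clause of $L$ independent literals, uniform on the vertices that are outside $W$ and do not occur in $A$.

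Let $\mathcal M_k\le4N^2$ be the supremum over $W$ and $A$ of $\mathbb E\operatorname{cost}(F,\text{test})^\kappa$, where $F$ is the stage-$k$ formula. We bound the cost of a long clause by that of a test, and then the reverse.

**Long clauses.** Put $Q(h)=\mathbb P(\operatorname{cost}(F,\text{test})>h\mid F)$. Adding or hardening clauses decreases $Y$. Deleting the clauses that meet $W$ multiplies its expectation by at most $e^{\lambda k}=e^{o(N)}$. So by Lemma 2, the implication (9) holds for $F$ outside an event of probability $e^{-\eta N}$. Outside that event we claim that
$$Q(h)\le20\rho^L\qquad(h\ge\ln2).\tag{16}$$
If $\Phi(F)=N(g_0-\eta)$, all costs vanish. Otherwise, let $\mathsf v_l$ indicate that copy $l$ violates the test. A cost above $\ln2$ requires $\langle\mathsf v_1+\mathsf v_2\rangle>\frac12$. Two configurations that are not close both falsify a test literal with probability at most $\rho+o(1)$. So (9) gives $\mathbb E_{\rm test}\langle\mathsf v_l\rangle^2\le\rho^L+o(1)$, and Markov's inequality gives (16).

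Let $a$ have at least $K-5$ independent literals, uniform outside $W$. It contains $n$ disjoint blocks of length $L$, and it costs no more than any one of them. Each block avoids the vertices of $A$ except with probability at most $N^{-1/2}$, and is then distributed as a test. For $h\ge\ln2$, (16) gives
$$\mathbb P(\operatorname{cost}(F,a)>h\mid F)\le(Q(h)+N^{-1/2})^n\le2\rho_1^{L(n-1)}Q(h)+N^{-3}.$$
Integrating against $\kappa h^{\kappa-1}dh$ up to $2N$, we obtain
$$\mathbb E\operatorname{cost}(F,a)^\kappa\le2+2\rho_1^{L(n-1)}\mathcal M_k.\tag{17}$$

**Tests.** Let $k<k_0$. Condition on the test, and let $i$ be its first vertex. Let $F^-$ be $F$ without the clauses containing $i$. Their number $D$ is Poisson with mean at most $\lambda$. Erase $i$ from these clauses and make them hard, obtaining $a_1,\dots,a_D$. Put $F^*=F^-+a_1+\dots+a_D$.

Take a pair of positive weight in $F^*$, and reset vertex $i$ so that the first test literal is true in both copies. The new pair has the same clause weight in $F+\text{test}$. This map is four-to-one and changes $Nf(R)$ by a bounded amount. Hence $\Phi(F+\text{test})\ge\Phi(F^*)-C_2$, with $C_2=C_2(\Lambda,y)$. Since $\Phi(F)\le\Phi(F^-)$,
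$$\operatorname{cost}(F,\text{test})\le C_2+\sum_{j\le D}\operatorname{cost}(F^-+a_1+\dots+a_{j-1},\,a_j).$$

Except with probability $o(N^{-4})$, we have $D\le\ln^2N$ and every $a_j$ has at least $K-5$ literals. Condition on $D$, on the lengths, and on $a_1,\dots,a_{j-1}$. The formula in the $j$-th term is then a stage-$(k+1)$ formula, and $a_j$ has independent uniform literals outside $W\cup\{i\}$. So (17) applies to that term.

Use $(\sum_{j\le D}c_j)^\kappa\le D^{\kappa-1}\sum_jc_j^\kappa$ and $\mathbb ED^\kappa\le(K2^K)^\kappa$. With $C_3=C_3(\epsilon,K,\Lambda,y)$, we get
$$\mathcal M_k\le C_3+4(K2^K)^\kappa\rho_1^{K-5-2L}\mathcal M_{k+1}\le C_3+\tfrac12\mathcal M_{k+1}.$$
The last step holds for $K\ge K_0(\epsilon)$ because $2^\kappa\rho_1<1$. Hence $\mathcal M_0\le2C_3+2^{-k_0}4N^2\le2C_3+1$. Now apply (17) with $k=0$. ∎

*Proof of Proposition 2 for $\beta=\infty$.* Let $\tilde a$ be the soft version of a hard clause $a$. Then $\mathcal Z(F+\tilde a)\le\mathcal Z(F+a)+e^{-\beta}\mathcal Z(F)$, and the same inequality holds with $e^\Phi$ in place of $\mathcal Z$. Differentiating the Poisson intensities gives
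$$0\le-\frac{d}{dt}\mathbb E\Phi(F_t)=\alpha N\,\mathbb E[\Phi(F_t+\tilde a)-\Phi(F_t+a)]\le\alpha N\,\mathbb E\ln\bigl(1+e^{\operatorname{cost}(F_t,a)-\beta}\bigr).$$
By Lemma 4 the costs are uniformly integrable. Therefore
$$\lim_{\beta\to\infty}\limsup_{N\to\infty}N^{-1}\mathbb E[\Phi(F_0)-\Phi(F_1)]=0,$$
and the difference inside the expectation is nonnegative.

By Section III, $N^{-1}\Phi(F_0)$ converges in probability to the value of $g_*$ at $\beta$. By (15), this exceeds the cutoff $g_0-\eta$ by at least $\eta/2$. So for large $\beta$ and then large $N$, with probability close to one the cutoff is inactive for $F_1$, and $N^{-1}\ln\mathcal Z(F_1)$ is close to this value. By Proposition 1, the value converges to that of $g_*$ at $\beta=\infty$. ∎

*Proof of Theorem 1.* (a) Every $y\in I$ is admissible for every $\Lambda\ge K^2$, since $g_0\ge s_0(y)$. As $\Lambda\to\infty$, $g_*$ decreases to $s(y)>0$. For $I'=[y-\zeta,y+\zeta]$,
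$$e^{-N\Lambda\zeta^2}\mathcal N(I')\le\mathcal Z\le\mathcal N(I')+4^Ne^{-N\Lambda\zeta^2}.$$
Apply Proposition 2. For the upper bound in (a), take $\Lambda$ large and then $\zeta$ small, and cover $I$ by finitely many such intervals. For the lower bound, take $y$ in the interior of $I$ with $I'\subset I$, and then take $\Lambda$ large.

This proves (a) for Poisson formulas. The probability that no clause repeats a vertex is bounded away from zero, so we may condition on that event. The count $\mathcal N(I)$ decreases when clauses are added, and $s$ is continuous in $\alpha$. Comparing with Poisson formulas of slightly smaller and larger density gives (a) for $\lfloor\alpha N\rfloor$ clauses.

(b) Cover $[-1,1]$ by short closed intervals. On any of them to which (a) does not apply, $s_0<0.6\epsilon$. By the first-moment bound and $x\ge0$, such an interval contributes an exponent of at most $0.6\epsilon+x$ to $Z(x)$. On it, also $s+xq\le0.6\epsilon+x+O(e^{-cK})$. Both bounds are smaller than $s(1)+x$, because $s_0(1)\ge\epsilon\ln2$. So these intervals can be discarded. Applying (a) to the others and letting their lengths tend to zero gives both claims. ∎

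## V. Discussion

For large $K$, the homogeneity-breaking transition proposed in [6] is a sharp transition of random $K$-SAT. At zero temperature $\alpha_{cm}\sim e\,2^K/K$, so $\alpha_d/\alpha_{cm}\sim(\ln K)/e$. Thus $s(q)$ is non-concave over most of the density range below clustering. The dependence on $\theta$ in Theorem 2 also locates the finite-temperature boundary conjectured in [6], for $T\le1/\epsilon$. The scale $e\,2^K/K$ appears as well in the cavity analysis of decimation [15].

Heterogeneity does not require replica symmetry breaking. Formula (3) is exact even on the convex part of $s$, subject to the condition $s_0>\epsilon/2$. The tightly bound pairs are also not concentrated in a few exceptional regions. By (9) and Proposition 2, under the penalized measure at any admissible point, every Hamming ball of radius $\xi N/2$ contains the first copy with exponentially small probability.

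The proof needs large $K$, and we have not made $K_0$ explicit. It does not verify the numerical values for $K=3$ and $4$ in [6]. It also leaves open the entropy around a single typical reference solution, the finite-size behaviour at the critical point, and the proposed connection with dynamical heterogeneity.
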